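# Grokking Far from the Edge of Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Levi and Bar-Sinai showed that a linear classifier with one informative feature and $d$ strong nuisance features groks when $\lambda=d/N$ is close to $1/2$. This critical point is shared by all symmetric nuisance distributions in general position. We ask whether slow generalization is confined to its vicinity, and show that it need not be. When the nuisance features are the Fourier modes of an irrelevant angle, the test error at strong noise decays as $(\log t)^{-\mu+o(1)}$ for every $\lambda<1/2$, where $\int_0^\infty e^{-\mu u}\operatorname{sech}u\,du=\pi\lambda$. Perfect generalization takes time $\exp(N^{1/\mu+o(1)})$. The limiting weights diverge once $\lambda>2/\pi-1/2$, and the test loss has a diverging plateau once $\lambda>(\ln 2)/\pi$. At the edge of separability the learning curve stays random and converges to a functional of a Brownian excursion. The slowdown comes from rare regions in which the labels are locally separable, as in the Griffiths phase of a disordered magnet.

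## 1 Introduction

Grokking, the rise of test accuracy long after the training set is fitted (Power et al., 2022), is often compared to critical slowing down. Beck, Levi and Bar-Sinai (2025) made this comparison concrete for a linear classifier trained on $N$ samples, with one informative feature and $d$ nuisance features of scale $\sigma$. It generalizes perfectly exactly when the nuisance features cannot fit the labels alone. By Wendel's theorem, this happens for $\lambda=d/N<1/2$. They locate grokking near $\lambda=1/2$, where the limiting nuisance weights $S_\infty$ diverge, and argue in their App. G that the picture extends to every symmetric distribution.

Wendel's theorem, however, fixes only the position of the transition. *Can $S_\infty$ and the delay diverge at a fixed distance from it?*

We answer this for Fourier features, the usual positional encoding of an angle. The data have the same symmetry, covariance and probability of separability as in the Gaussian model. We prove the following.

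1. The whole inseparable phase is slow. The test error is a power of $\log t$, with an explicit exponent that varies continuously with $\lambda$.
2. Two further thresholds lie inside this phase. The norm $\sigma\|S_\infty\|$ grows as a power of $N$ above $\lambda\approx0.137$, and the test loss does so above $\lambda\approx0.221$.
3. At the edge of separability, the grokking time is doubly exponential in $\sqrt d$. We find the limit law of the entire learning curve.

Two models with the same critical point can therefore belong to different universality classes.

Sec. 3 treats $\lambda<1/2$, Sec. 4 treats the edge, and Sec. 5 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

The model and the conformal time are due to Beck et al. (2025), who build on Soudry et al. (2018) and Ji and Telgarsky (2019). Levi et al. (2024) and Gning and Dohmatob (2026) compute grokking times for Gaussian features under the square loss. Vedantam et al. (2026) study delays caused by a learnable bias. Beck et al. (2026) obtain grokking for $1/2<\lambda<1$ by regularizing the logits, whereas we use no regularization. For Gaussian features and fixed $\lambda<1/2$, the fitted weights stay bounded (cf. Sur et al., 2019), which makes the test error $\exp(-\Omega(\log^2t))$.

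The conditioning of Fourier matrices has its own literature (Bass and Gröchenig, 2005; Shah and Urschel, 2026). Tucci and Whiting (2012) used a Brownian bridge to approximate the logarithmic potential of random nodes, and Sec. 4 borrows that idea. Poor conditioning shows only that large weights are compatible with the data. Our main task is to prove that the nonlinear training dynamics produce them.

Our use of potential theory for polynomials constrained on a discrete set follows Rakhmanov (1996). The subordination argument in App. A is in the tradition of Baernstein (1978), and the superposition in Sec. 3.4 is of the kind used by Buyarov and Rakhmanov (1999). The rare-region picture comes from Griffiths (1969) and Fisher (1995).

## 3 Grokking with Fourier Features

### 3.1 Model setup and main result

**Data.** Let $\mathbb T=\mathbb R/2n\mathbb Z$, $d=2n+1$, and
$$\phi(x)=\big(1,\ \sqrt2\cos\tfrac{\pi kx}{n},\ \sqrt2\sin\tfrac{\pi kx}{n}\big)_{1\le k\le n}.$$
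A sample has a uniform position $x\in\mathbb T$, an independent fair label $y=\pm1$, and input $(y,\sigma\phi(x))$. Multiplying by $y$ gives the constant-label model of Beck et al. with data $\sigma y\phi(x)$. These data are symmetric, have covariance $\sigma^2I_d$, and are almost surely in general position. The size of the training set $D$ is Poisson with mean $N=2n/\lambda$.

**Loss and accuracy.** For weights $S$ and bias $b$, put $s=-b$ and $f=-\sigma S\cdot\phi$. Then $f$ ranges over the space $\mathcal P$ of real trigonometric polynomials of degree at most $n$. We run gradient flow in $(S,b)$, starting from zero, on
$$\mathcal L=\frac1N\sum_i\operatorname{loss}\big(s+y_if(x_i)\big),$$
with the logistic loss $\log(1+e^{-m})$ or the exponential loss $e^{-m}$. The test error and the grokking time are
$$\mathcal E(t)=\frac{|\{x\in\mathbb T:|f(x)|>s\}|}{4n},\qquad t_g(\varepsilon)=\sup\{t:\mathcal E(t)>\varepsilon\}.$$
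Put $p_i=e^{-y_if(x_i)}$ and $L(f)=\sum_ip_i$. For inseparable data, $f_\infty$ is the minimizer of $L$, and $S_\infty$ is its weight vector.

**The exponent.** For $0<\lambda<1/2$, define $\mu=\mu(\lambda)>0$ by
$$\int_0^\infty\frac{e^{-\mu u}}{\cosh u}\,du=\pi\lambda.\tag{1}$$
It decreases from $\infty$ to $0$. It equals $2$ at $\lambda=2/\pi-1/2$ and $1$ at $\lambda=(\ln2)/\pi$. Near the edge, $\mu\sim\pi(1-2\lambda)/(4G)$, where $G$ is Catalan's constant.

**Theorem 1.** *Fix $0<\lambda<1/2$. Each statement holds with high probability (w.h.p.) as $N\to\infty$.*

1. *Take either loss, $\sigma\ge N^{4+3/\mu}$, and $\log t=N^a$ with $a>0$ fixed. If $a<1/\mu$, then*
$$\mathcal E(t)=(\log t)^{-\mu+o(1)},$$
*and the logistic test loss is $N^{o(1)}\max\{(\log t)^{1-\mu},N^{1/\mu-1}\}$. If $a>1/\mu$, then $\mathcal E(t)=0$ and the test loss is $t^{-1+o(1)}$.*
2. *If $\mu<2$, then $\sigma\|S_\infty\|=N^{1/\mu-1/2+o(1)}$. Otherwise $\sigma\|S_\infty\|\le N^{o(1)}$.*
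3. *Take the exponential loss, $\varepsilon=N^{-\beta}$ with $0<\beta\le1$ fixed, and any $\sigma^2\ge\varepsilon^{-1/\mu}$. Then*
$$\log t_g(\varepsilon)=\varepsilon^{-1/\mu+o(1)}.$$
*For $\beta=1$, the same estimate holds for $\log t_g(0)$.*

In all cases the training set is fitted by time $N^2$; see (3) below.

**Notation.** Write $\Lambda=\log N$ and $\rho=1/(2\lambda)$. Constants may depend on $\lambda$ and $a$. We write $P[\cdot]$ for the Poisson integral in a half-plane. Every $f\in\mathcal P$ satisfies Bernstein's inequality $\|f'\|_\infty\le\pi\|f\|_\infty$ and the Poisson inequality (Levin, 1996)
$$\log|f(z)|\le\pi|\operatorname{Im}z|+P[\log|f|](z).$$

A *node* is a sample whose label differs from that of the preceding sample on $\mathbb T$. A nonzero $f\in\mathcal P$ has at most $2n$ zeros, so the data are inseparable exactly when there are at least $2n+2$ nodes.

Apart from the negligible event $D=\emptyset$, the nodes and the other samples are independent Poisson processes of density $\rho$, conditioned on an even number of nodes. This conditioning multiplies probabilities by at most $2$. On arcs of length $o(n)$ it multiplies them by $1+o(1)$.

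### 3.2 The flow in conformal time and at strong noise

For the exponential loss, use the conformal time $d\tau=\lambda\sigma^2e^{-s}dt$. The flow becomes
$$\int_{\mathbb T}(\partial_\tau f)\,h\,dx=\sum_ip_iy_ih(x_i)\quad(h\in\mathcal P),\qquad \partial_\tau s=\frac{L(f)}{2n\sigma^2}.\tag{2}$$
In particular $L(f_\tau)\le|D|$ and $\int_0^\infty\|\partial_\tau f\|_2^2\,d\tau\le|D|$.

Call $f$ *admissible* if $y_if(x_i)\ge-2\Lambda$ for all $i$. Call it a *near-minimizer* if $L(f)\le L(f_\infty)+0.01$. When $|D|\le2N$, all near-minimizers and all $f_\tau$ are admissible.

**Proposition 3.1.** *Let $D$ be inseparable, with $|D|\le2N$ and $N$ large. Put*
$$\Gamma=\sup\{\|f\|_\infty:\ y_if(x_i)\ge-1\ \forall i\},\qquad\Theta=\log(N\Gamma).$$
*For either loss, if $\sigma\ge e^{3\Theta}$ and $\log t\ge62\Theta$, then $f$ is a near-minimizer at time $t$, and $|s-\log t|\le\log2N$.*

*Proof.* A convex gradient flow $\theta_t$ started at zero satisfies
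$$\tfrac12\|\theta_t-\theta\|^2+t\mathcal L(\theta_t)\le\tfrac12\|\theta\|^2+t\mathcal L(\theta)$$
for every $\theta$. Choosing $S=0$ and $b=-\log t$ gives, for $t\ge10$,
$$\mathcal L(t)\le Ct^{-1}\log^2t,\qquad s\le3\log t.\tag{3}$$
Some sample always has $y_if(x_i)\le0$. Hence $\dot s\ge e^{-s}/2N$, and $s\ge\log(t/2N)$.

Let $F=\log L\ge0$, with gradients taken in the norm $\sigma\|S\|\le\|f\|_\infty$. After $t_0=e^{10\Theta}$, (3) shows that the derivatives of the two losses agree at every sample up to a factor $1+O(e^{-8\Theta})$. Therefore
$$df/ds=-\sigma^2\big(\nabla F+O(e^{-7\Theta})\big).$$
If $f$ is not a near-minimizer, then $F(f)-F(f_\infty)\ge1/(CN)$. Since $\|f\|_\infty\le\Gamma F(f)$ and $F(f_\infty)\le\log2N$, convexity gives $\|\nabla F\|\ge e^{-2\Theta}$. It follows that $dF/ds\le-1$.

At $t_0$ we have $F\le s\le30\Theta$. So $f$ is a near-minimizer from $s=60\Theta$ onward, and from then on $\frac d{dt}e^s\le L/N\le3$. Both claims follow. ∎

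### 3.3 Label changes limit the size of $f$

Nodes force $f$ to oscillate, and their mean density $\rho$ exceeds the density $1$ of available zeros. So $f$ can be large only near a shortage of nodes.

To measure shortages, split $\mathbb T$ into equal cells $I$ of length $\ell\sim\Lambda^{1/4}$. Put $\delta=\Lambda^{-1/10}$ and $r_0=e^{-\sqrt\Lambda}$. Let $m_I$ be the number of nodes in $I$, except that $m_I=0$ if two of them are closer than $r_0$. Define
$$j_I=\sup_{u\ge0}\big[(1-\delta)\rho\ell(1-e^{-u})-um_I\big],\qquad J(x)=\sum_{\operatorname{dist}(I,x)\le\Lambda^2}j_I.$$
Let $\mathcal G$ be the event that $|D|\le2N$ and that the cells meeting any arc of length $\Lambda^3$ have $\sum j_I\le2\Lambda$.

**Proposition 3.2.** *We have $\mathbb P(\mathcal G^c)\le N^{-1/2}$ and $\mathbb P(J(x)>u)\le4e^{-u}$. On $\mathcal G$, uniformly over admissible $f$ and real $x$,*
$$\log_+|f(x)|\le J(x)/\mu+o(\Lambda),\qquad|f(x\pm i\Lambda^3)|\le e^{\pi\Lambda^3}N^{o(1)}.\tag{4}$$

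The proof is in App. B. By Markov's inequality and a union bound over cells, w.h.p. all admissible $f$ satisfy
$$|\{|f|>N^a\}|\le N^{1-\mu a+o(1)},\qquad\|f\|_\infty\le N^{1/\mu+o(1)}.\tag{5}$$

### 3.4 The most likely rare region

Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. On the real line, its Green function with pole $0$ is $g_0(x)=\operatorname{arccosh}(1/|x|)$ for $|x|<1$, and zero elsewhere. Define the node density
$$\nu(x)=\rho e^{-\mu g_0(x)}$$
and the function
$$M(r)=\frac2\pi\int_0^{\pi/2}\nu(r\sin\theta)\,d\theta\qquad(0\le r\le1).$$
The function $M$ is continuous and strictly increasing, with $M(0)=0$. The substitution $\sin\theta=\operatorname{sech}u$ and (1) give $M(1)=1$. Taking the root with nonnegative real part, set
$$U(z)=\pi\int_0^1\operatorname{Re}\sqrt{r^2-z^2}\,dM(r).$$

This function is subharmonic, and $U-\pi|\operatorname{Im}z|$ is the Poisson integral of $U|_{\mathbb R}$. The restriction $U|_{\mathbb R}$ is continuous, maximal at $0$, positive on $(-1,1)$ and zero elsewhere. Moreover,
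$$U(x)\le\pi\sqrt{1-x^2}\,(1-M(x))=o(\sqrt{1-x})\qquad(x\uparrow1).\tag{6}$$

The Riesz measure of $U$ lies on $\mathbb R$ and has density
$$\nu_0(x)=\int_{r<|x|}\frac{|x|}{\sqrt{x^2-r^2}}\,dM(r).$$
Abel inversion gives $\nu_0=\nu$ a.e. on $(-1,1)$. For $|x|>1$, $\nu_0$ is strictly decreasing in $|x|$, and it is at most $\rho$ by Fatou's lemma.

Since $|\{g_0>u\}|=2\operatorname{sech}u$, Eq. (1) says that $\int(\rho-\nu)=\mu\int g_0$. The Poisson–Jensen formula (10) then gives the relative entropy of this density:
$$\int\Big(\nu\log\frac\nu\rho+\rho-\nu\Big)=\mu\int g_0(1-\nu)=\mu U(0).\tag{7}$$

Fix $0<a<1/\mu$ and put $T=a\Lambda/U(0)$. For $c\in\mathbb T$, let $B_c=[c-T,c+T]$ and $\nu_c(x)=\nu((x-c)/T)$. Call $B_c$ *rare* if the following hold.

- **(R1)** Every cell within $\Lambda^2$ of $c$ has $m_I\ge\int_I\nu_c-\delta\ell$.
- **(R2)** The node count of every subinterval of $B_c$ is within $T^{2/3}$ of the integral of $\nu_c$ over it.
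- **(R3)** The samples in $B_c$ are $\Lambda^{-2}$-separated.
- **(R4)** The quantity $Z_c=\sum_{\text{nodes in }B_c}\log(\nu_c/\rho)+\int(\rho-\nu_c)$ is within $T^{2/3}$ of $\mu a\Lambda$.

Given a sequence $\eta_N\to0$, the *inner samples* of $B_c$ are those with $|x_i-c|\le(1-\eta_N)T$.

### 3.5 The flow fits rare regions, and fitting them forces a spike

**Proposition 3.3.** *Let $\tau\ge N^{2a}$ be deterministic. There is a sequence $\eta_N\to0$ for which the following holds w.h.p. At some conformal time in $[\tau/2,\tau]$, the flow (2) has $p_i\le0.01$ at all inner samples of $N^{1-\mu a-o(1)}$ disjoint rare blocks.*

The proof is in App. C. The next result shows that a margin of $1$ on such a block already forces a polynomially large value.

**Proposition 3.4.** *Fix $0<a'<a$ and $\eta_N\to0$, and let $N$ be large. On $\mathcal G$, suppose that $f$ is admissible and that $y_if(x_i)\ge1$ at the inner samples of a rare block. Then $|f|>N^{a'}$ on a subset of the block of length at least $1$.*

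*Proof.* Take a sequence of counterexamples, centered at $c=0$, and put $U_N(z)=T^{-1}\log|f(Tz)|$. By (4), $\log\|f\|_\infty=O(T)$. Lemma B.2 and the Poisson inequality therefore give $U_N\le U+o(1)$ locally uniformly.

By (R2), every point of $(-1,1)$ is a limit of points at which $U_N\ge0$. We apply the compactness theorem for subharmonic functions and Hartogs' lemma (Hörmander, 1990, Thm. 4.1.9). A subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U_*\le U$, with $U_*\ge0$ on $(-1,1)$.

The polynomial $f$ has a zero between any two consecutive inner nodes. By (R2), the Riesz measure of $U_*$ is then at least $\nu\,dx$ on $(-1,1)$. Hence $U-U_*$ is nonnegative and superharmonic in $\Omega$.

Suppose it is not identically zero. By the minimum principle, it is at least a positive multiple of $g_0$ outside the disc $|z|\le1/2$. But $g_0(x)\ge\sqrt{1-x^2}$, whereas $U-U_*\le U=o(\sqrt{1-x})$ by (6). This is impossible, so $U_*=U$.

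On the other hand, the counterexamples have $|f|\le N^{a'}$ on the block outside a set of length less than $1$. The Poisson inequality gives $U_*(z)\le\pi|\operatorname{Im}z|+(a'/a)U(0)$. At $z=0$ this is a contradiction. ∎

### 3.6 Why does the delay diverge at every $\lambda$?

*Proof of Theorem 1.* Let $p_i^\infty$ be the weights of $f_\infty$. Stationarity of $f_\infty$ gives, for every $f\in\mathcal P$,
$$L(f)-L(f_\infty)=\sum_i\Big(p_i-p_i^\infty+p_i^\infty\log\frac{p_i^\infty}{p_i}\Big)\ge\sum_i\big(\sqrt{p_i}-\sqrt{p_i^\infty}\big)^2.\tag{8}$$
So if one near-minimizer has $p_i\le0.01$, then all of them have $p_i\le0.09$, and hence $y_if(x_i)\ge1$.

Apply Prop. 3.3 with $\tau=e^N$. The function it produces is a near-minimizer, by (5) and the bound $L(f_u)-L(f_\infty)\le\|f_\infty\|_2^2/2u$. Prop. 3.4 then applies to every near-minimizer. Since $a'$ may be arbitrarily close to $a$, the upper bound (5) is attained. That is, w.h.p. all near-minimizers satisfy
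$$|\{|f|>N^a\}|=N^{1-\mu a+o(1)}\qquad(0<a<1/\mu).\tag{9}$$

*Parts 1 and 2.* By (5), $\Gamma\le N^{1/\mu+o(1)}$. So Prop. 3.1 applies, and (5) and (9) give the test error. The logistic test loss lies between
$$\tfrac12\mathbb E_x(|f|-s)_+\quad\text{and}\quad\mathbb E_x\big[|f|+1;\ |f|>s/2\big]+e^{-s/2}.$$
Also $\sigma^2\|S_\infty\|^2=\mathbb E_xf_\infty^2$. Summing (5) and (9) over a fine finite grid of exponents gives the stated orders. For $a>1/\mu$ we have $\|f\|_\infty=o(s)$, so the test loss is $t^{-1+o(1)}$.

*Part 3.* W.h.p. there are $(2\rho+o(1))n$ nodes, while a nonzero $f$ has at most $2n$ zeros. Hence $y_if(x_i)\le0$ at a positive fraction of the nodes, and $L\asymp N$ along the flow. By (2), $s\asymp\tau/\sigma^2$. Since $\frac d{dt}e^s=L/N$, also $s=\log(1+t)+O(1)$. The upper bounds now follow from (5).

For the lower bound, fix $0<a_0<\beta/\mu$. Put $a=(a_0+\beta/\mu)/2$ and $\tau=\sigma^2N^{a_0}$, so that $\tau\ge N^{2a}$. Props. 3.3 and 3.4 give a time with $s\asymp N^{a_0}$ at which $\mathcal E\ge N^{-\mu a-o(1)}>\varepsilon$. Now let $a_0\uparrow\beta/\mu$. ∎

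## 4 The Learning Curve at the Edge

Take $\lambda=1/2$ and condition on exactly $m=2n+2$ nodes. The data are then inseparable, but one more frequency would separate them. Let $\mathbf e$ be a standard Brownian excursion on $[0,1]$.

**Theorem 2.** *For either loss and $\sigma\ge\exp(N^{2/3})$, jointly for finitely many $r>0$,*
$$\mathcal E\big(\exp\exp(\pi r\sqrt d)\big)\Rightarrow\tfrac12\,|\{u:\mathbf e(u)>r\}|,\qquad\frac{\log\log t_g(0)}{\pi\sqrt d}\Rightarrow\max\mathbf e.$$

The limiting accuracy thus starts at chance level and rises along a curve that depends on the training set.

*Proof.* The nodes $z_j$ are i.i.d. uniform. W.h.p. the samples are $N^{-3}$-separated, each unit interval contains at most $\Lambda$ of them, and consecutive nodes are $O(\Lambda)$ apart. Put
$$\psi(x)=2\sin\frac{\pi x}{2n},\qquad H(x)=\sum_j\log\max\{|\psi(x-z_j)|,N^{-5}\},\qquad V=H-\min H.$$
Each summand has total variation $O(\Lambda)$. So replacing the nodes by an interlacing set changes $H$ by $O(\Lambda)$.

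*The potential.* By Komlós, Major and Tusnády (1975), there is a Brownian bridge $\mathbf b$ such that $\#\{z_j\le2nu\}=mu+\sqrt m\,\mathbf b(u)+O(\Lambda)$ uniformly, w.h.p. Integrating by parts and using the Hölder continuity of $\mathbf b$ gives
$$H(2nu)=\pi\sqrt m\,\tilde{\mathbf b}(u)+O(\Lambda^2),$$
where $\tilde{\mathbf b}$ is the conjugate function. Conjugation only rotates independent circular Gaussian Fourier coefficients, so $\tilde{\mathbf b}$ has the law of $\mathbf b-\int\mathbf b$. By Vervaat (1979), $V(2nu)$ is a cyclic shift of $\pi\sqrt m\,\mathbf e(u)$, up to $O(\Lambda^2)$.

By Lévy's modulus of continuity, $V$ varies by $O(\Lambda^2)$ over distances $O(\Lambda)$. Also $\mathbb E|\{\mathbf e\le\epsilon\}|=1-e^{-2\epsilon^2}$. Hence w.h.p. at most $N^{1/5}$ nodes have $V\le3\Lambda^3$.

*Upper bound.* Let $f$ be admissible and $\Pi=\prod_j\psi(\cdot-z_j)$. The ratio $f/\Pi$ vanishes at $\pm i\infty$, so its residues $f(z_j)/\Pi'(z_j)$ sum to zero. The signs of $\Pi'(z_j)$ alternate, as the labels do, and $\log|\Pi'(z_j)|=H(z_j)+O(\Lambda)$.

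Admissibility therefore bounds all the residues on the same side by $e^{-\min H+O(\Lambda)}$. As their sum is zero, they obey this bound in absolute value. The partial fraction expansion of $f/\Pi$ gives $\log|f|\le V+O(\Lambda)$. In particular $\log\Gamma=O_{\mathbb P}(\sqrt N)$, and Prop. 3.1 applies.

*Lower bound.* Take the $m$ midpoints between adjacent samples of opposite labels. Discard the two that enclose the run of equal labels nearest to the minimum of $H$. The product of $\psi(\cdot-\zeta)$ over the remaining midpoints $\zeta$ is a polynomial $q\in\mathcal P$. Up to a global sign, $q$ agrees with every label outside that run, and $\log|q(x_i)|=H(x_i)+O(\Lambda)$.

The identity $\sum p_i^\infty y_iq(x_i)=0$ now gives $p_i^\infty\le\exp(-V(x_i)+\Lambda^3)$. By (8), every near-minimizer $f$ has $y_if(x_i)\ge1$ wherever $V(x_i)\ge3\Lambda^3$.

So $f$ has a zero in all but $O(N^{1/5})$ of the gaps between nodes. Dividing out an even number of these zeros gives $f=\Pi_1f_1$ with $\deg f_1=O(N^{1/5})$. Here $\log|\Pi_1|\le H+N^{1/4}$ everywhere, and $\log|\Pi_1|\ge H-N^{1/4}$ at distance at least $N^{-3}$ from its zeros.

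Some node has $3\Lambda^3\le V\le4\Lambda^3$, and $|f|\ge1$ there. Thus $\log\|f_1\|_\infty\ge-\min H-2N^{1/4}$. Comparing factor by factor, $|f_1|\ge N^{-C\deg f_1}\|f_1\|_\infty$ at distance at least $N^{-3}$ from its zeros.

Altogether, $\log|f|=V+O(N^{1/4})$ outside a set of length $o(1)$. Since $s=\log t+O(\Lambda)$ and the occupation measure of $\mathbf e$ has no atoms, both limits follow. ∎

## 5 Discussion and limitations

Separability of the whole training set decides whether this model generalizes. With Fourier features, the speed of generalization is decided by local separability. Regions of length $O(\log N)$ that lack label changes are polynomially rare, and they create polynomially large spikes. The bias must outgrow these spikes, and it grows only as $\log t$. The ratio of the two polynomial exponents is $\mu(\lambda)$.

A continuously varying exponent, ending at a critical point with sample-dependent dynamics, is also what occurs in random Ising chains (Fisher, 1995). Beck et al. suggested that grokking may have universality classes, and this model supplies one that differs from the Gaussian case.

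**Limitations.** For fixed $\lambda<1/2$, the diverging delay concerns the test loss and polynomially small test errors. We do not claim it for a fixed accuracy target such as 95%. The noise must grow with $N$, and in Theorem 2 it is extremely large. We prove the milder noise condition of part 3 only for the exponential loss. The sample size is Poisson, the optimizer is gradient flow, and the $o(1)$ terms in our proofs decay slowly. We report no simulations.

# Appendix

## A A sharp inequality for Green functions

Let $E\subset\mathbb R$ be a union of a left and a right closed half-line and finitely many nondegenerate closed intervals. Fix a real point $x_0\notin E$. A *slit Green function* is the Green function $g$ of $\mathbb C\setminus E$ with pole $x_0$, extended by zero. If $\omega$ is harmonic measure at $x_0$, then
$$g(z)=\int\log\Big|\frac{z-\zeta}{z-x_0}\Big|\,d\omega(\zeta).$$
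If $E\supset\{|x-x_0|\ge W\}$, then $g(z)\le g_0((z-x_0)/W)$. In particular $g(iv)=O(1/v)$ as $v\to\infty$.

We use the Poisson–Jensen formula in the following form (Ransford, 1995, Ch. 4). If $u\le C+\pi k|\operatorname{Im}z|$ is subharmonic on $\mathbb C$ with Riesz measure $\mathfrak m$, then
$$u(x_0)\le\int u\,d\omega+k\int_{\mathbb R}g\,dx-\int g\,d\mathfrak m.\tag{10}$$
Equality holds if $u-\pi k|\operatorname{Im}z|$ is bounded and continuous. The middle term arises because $\pi|\operatorname{Im}z|$ has Riesz measure $dx$.

**Lemma A.1.** *Let $\chi(u)=\mu u-\rho(1-e^{-\mu u})$. Every slit Green function satisfies $\int_{\mathbb R}\chi(g)\,dx\le0$.*

*Proof.* Let $\alpha=\pi\omega((-\infty,x_0))\in(0,\pi)$. The function
$$\Psi(z)=i\alpha+\int\log\frac{z-\zeta}{z-x_0}\,d\omega(\zeta)$$
maps the upper half-plane $\mathbb H$ into the half-strip $\{\operatorname{Re}>0,\ 0<\operatorname{Im}<\pi\}$. So $A=\cosh\Psi$ maps $\mathbb H$ into itself. As $v\to\infty$, we have $A(iv)\to\cos\alpha$ and $0<v\operatorname{Im}A(iv)=O(1)$.

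The function $\varphi=\chi(\operatorname{Re}\operatorname{arccosh}(\cdot))$ is subharmonic in $\mathbb H$, bounded below, and of logarithmic growth. Hence $\varphi\le P[\varphi]$. It follows that $P[\varphi]\circ A$ is a harmonic majorant of $\chi(g)$, so $P[\chi(g)]\le P[\varphi]\circ A$.

Evaluate this at $iv$, multiply by $\pi v$, and let $v\to\infty$. The left side tends to $\int\chi(g)$. The right side is $v\operatorname{Im}A(iv)$ times a quantity that tends to
$$\int_{|x|>1}\frac{\chi(\operatorname{arccosh}|x|)}{(x-\cos\alpha)^2}\,dx=2\int_0^\infty\frac{\chi'(u)\operatorname{sech}u}{1-\cos^2\alpha\operatorname{sech}^2u}\,du.$$
By (1), $\int_0^\infty\chi'(u)\operatorname{sech}u\,du=0$. The derivative $\chi'$ changes sign once, from negative to positive, and the remaining factor is nonincreasing in $u$. The last integral is therefore nonpositive. ∎

## B Upper bounds for admissible polynomials

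Extend the data and the cells periodically to $\mathbb R$. Dividing $f$ by $2\Lambda$ changes logarithms by $o(\Lambda)$, so in this appendix we assume $y_if(x_i)\ge-1$. Between any two consecutive nodes there is then a point where $|f|\le1$. Write $\bar g_I$ for the mean of $g$ on $I$.

**Lemma B.1.** *Let $\|f\|_\infty\le e^v$ with $v\ge\Lambda$. Put $W=3v/\delta$ and $\mathrm{err}=C\ell(\sqrt\Lambda+\log v)$. For each real $x_0$ there is a function $g$, either zero or a slit Green function with pole $x_0$, that vanishes for real $|x-x_0|\ge W$. There are also numbers $0\le\gamma_I\le\bar g_I$ such that*
$$\ell\sum_I(\bar g_I-\gamma_I)\le\mathrm{err},\qquad\log|f'(x_0)|\le\sum_I\gamma_I\big((1+2\delta)\ell-m_I\big)+\mathrm{err}.$$

*Proof.* Call a gap between consecutive nodes *flat* if $|f|\le1$ on it. In a gap that is not flat, $f'$ somewhere has the sign of the label at the right endpoint. Otherwise monotonicity and the two endpoint constraints would make the gap flat. So a cell containing no flat gap of length at least $r_0$ contains at least $m_I-2$ zeros of $f'$.

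Let $E$ be the union of $\{|x-x_0|\ge W\}$ and the flat gaps of length at least $r_0$. Put
$$k=\lceil2v\rceil,\qquad\kappa=r_0/v^2,\qquad F(z)=f'(z)\operatorname{sinc}^k\big(\pi\delta(z-x_0)/k\big),$$
where $\operatorname{sinc}z=(\sin z)/z$. This function has exponential type at most $\pi(1+\delta)$ and is bounded on $\mathbb R$.

We claim that $|F|\le C/\kappa$ within distance $\kappa$ of $E$. Near the half-lines, the second factor of $F$ is $O(\pi^{-k})$, which suffices. Near a point of a flat gap, $f$ differs from its degree-$k$ Taylor polynomial by at most $1$ on the unit disc, by Bernstein's inequality. That polynomial is bounded by $2$ on an interval of length $r_0$ containing the point. By the Bernstein–Walsh inequality, it is at most $2e^{Ck\sqrt{\kappa/r_0}}\le C$ within distance $2\kappa$. Cauchy's estimate proves the claim.

If $x_0\in E$, take $g=0$. Otherwise let $g$ be the slit Green function of $E$, and set
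$$g_\kappa(z)=\int\log\frac{\max(|z-\zeta|,\kappa)}{|z-x_0|}\,d\omega(\zeta)\ge g(z),\qquad\text{so that}\quad\int_{\mathbb R}(g_\kappa-g)=2\kappa.$$
Apply (10) to $\log|F|$, and Jensen's formula on the circle of radius $\kappa$ around each $\zeta\in E$. This gives
$$\log|f'(x_0)|\le\log(C/\kappa)+(1+\delta)\int g-\sum_{F(z)=0}g_\kappa(z).\tag{11}$$

Consider the cells inside $\{1\le|x-x_0|\le W\}$, where $g_\kappa$ has total variation $O(\log(W/\kappa))$. There are two cases.

- If the cell contains no flat gap of length at least $r_0$, put $\gamma_I=\min(\bar g_I,\min_Ig_\kappa)$. Then $\bar g_I-\gamma_I\le\operatorname{osc}_Ig_\kappa$.
- Otherwise put $\gamma_I=0$. Since $g$ vanishes on that gap, $\bar g_I\le\operatorname{osc}_Ig_\kappa+r_0^{-1}\int_I(g_\kappa-g)$.

Put $\gamma_I=0$ for all other cells. Only $O(1)$ of them have $\bar g_I>0$, and these have $\bar g_I=O(\log W)$. Summing proves the first inequality. The sum in (11) is at least $\sum\gamma_I(m_I-2)$, and $2\le\delta\ell$, which proves the second. ∎

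*Proof of Proposition 3.2.* Before conditioning on parity, the $j_I$ are independent. We have $0\le j_I\le\rho\ell$, and $j_I=0$ when $m_I\ge(1-\delta)\rho\ell$. For smaller values $m$ of $m_I$,
$$j_I=(1-\delta)\rho\ell-m+m\log\frac m{(1-\delta)\rho\ell}.$$
By the Poisson Chernoff bound, each such node count contributes at most $e^{-\rho\ell\delta^2/2}$ to $\mathbb Ee^{j_I}$. Close pairs contribute $O(\ell r_0e^{\rho\ell})$. So $\mathbb Ee^{j_I}\le1+\Lambda^{-10}$ for large $N$. Markov's inequality and a union bound give both probability estimates.

Let $\mu_N\to\mu$ and $\chi_N$ be defined like $\mu$ and $\chi$, with $\rho$ replaced by $\rho(1-\delta)/(1+2\delta)$. The definition of $j_I$ gives
$$\mu_N\gamma_I\big((1+2\delta)\ell-m_I\big)\le j_I+(1+2\delta)\ell\,\chi_N(\gamma_I).$$
Since $\chi_N$ is Lipschitz and convex,
$$\ell\sum_I\chi_N(\gamma_I)\le\int\chi_N(g)+C\,\mathrm{err}.$$
The integral is nonpositive by Lemma A.1. Therefore
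$$\mu_N\log|f'(x_0)|\le\sum_{\operatorname{dist}(I,x_0)\le W}j_I+C\,\mathrm{err}.\tag{12}$$

A cell with at most one node has $j_I\ge\ell/3$. So on $\mathcal G$, every interval of length $C\Lambda$ contains two nodes, and
$$|f(x)|\le1+C\Lambda\max_{|x_0-x|\le C\Lambda}|f'(x_0)|.$$
Take $v=\max(\Lambda,\log\|f\|_\infty)$. On $\mathcal G$, the right side of (12) is at most $2\Lambda+o(v)$, which forces $v=O(\Lambda)$. Then $W=o(\Lambda^2)$ and $\mathrm{err}=o(\Lambda)$, and the first bound in (4) follows.

On $\mathcal G$, the mean of $J$ over any interval of length $\Lambda^3$ is $O(1)$. So $P[J]=O(1)$ at height $\Lambda^3$, and the Poisson inequality gives the second bound. ∎

**Lemma B.2.** *On $\mathcal G$, if $B_0$ is rare and $f$ is admissible, then $\log|f(x)|\le TU(x/T)+o(T)$ for real $|x|\le\Lambda^{3/2}$.*

*Proof.* Apply Lemma B.1 with $v=O(\Lambda)$ and $|x_0|\le2\Lambda^{3/2}$. The function $\nu$ is Hölder continuous and constant outside $[-1,1]$, and $\int_{|x|\le2T}g=O(T\log\Lambda)$. So (R1) gives
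$$\log|f'(x_0)|\le\int g(x)\big(1+3\delta-\nu(x/T)\big)dx+o(T).$$
We have $\nu\ge\nu_0$ a.e., and $\nu-\nu_0>3\delta$ outside $[-2,2]$. The integral is therefore at most $\int g(x)(1-\nu_0(x/T))\,dx+o(T)$. By the equality case of (10) and $U\ge0$, this is at most $TU(x_0/T)+o(T)$.

By (R1), every $x$ in the stated range is within $o(T)$ of two nodes. Integrate $f'$ from a point where $|f|\le1$, and use the uniform continuity of $U|_{\mathbb R}$. ∎

## C Proof that the flow fits rare blocks

Fix a center $c$, and put $w(x)=1/(1+|x-c|)$, with distances taken modulo $2n$.

For a real measure $\xi$ that annihilates $\mathcal P$, define
$$C_\xi(z)=\frac\pi{2n}\int\cot\frac{\pi(z-x)}{2n}\,d\xi(x).$$
Expand the cotangent as a geometric series in $e^{\pm i\pi(z-x)/n}$. The terms of degree at most $n$ integrate to zero, and summing the rest gives
$$|C_\xi(z)|\le Ce^{-\pi|\operatorname{Im}z|}\int\frac{d|\xi|(x)}{|z-x|}.\tag{13}$$

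For the flow (2) on a dataset $D$, let dots denote conformal time derivatives and let $\bar p_i=\tau^{-1}\int_0^\tau p_i$. Define
$$X_c(D)=\sum_iw(x_i)\bar p_i+\int_0^\tau\!\!\int w\dot f^2+\int w,\qquad Y_c(D)=\sum_iw(x_i)\bar p_i+\frac1\tau\int wf_\tau^2.$$
Rotation invariance and the bounds after (2) give $\mathbb EX_c=O(\Lambda)$. This controls a typical location. The next lemma transfers that control to rare locations.

**Lemma C.1.** *Let $\tilde D$ be obtained from $D$ by deleting at most $\Lambda^2$ samples in $B_c$. If both datasets lie in $\mathcal G$ and $\tau\ge1$, then $Y_c(\tilde D)\le N^{o(1)}X_c(D)$.*

*Proof.* Put $R=\Lambda^3$ and
$$\psi_i(z)=\frac{2n}\pi\sin\frac{\pi(z-x_i)}{2n},\qquad K=1-\prod_{i\in D\setminus\tilde D}\frac{\psi_i^2}{\psi_i^2+16R^2}.$$
On $\mathbb T$ we have $0\le K\le1$, with $K=1$ at the deleted samples. In the strip $|\operatorname{Im}z|\le R$ we have $\operatorname{Re}\psi_i^2\ge-4R^2$, so each factor has modulus at most $1$. Hence $K$ is analytic there, and $|K(z)|\le\Lambda^Cw(\operatorname{Re}z)^2$.

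Let $h=\tilde f-f$ be the difference of the two flows, and write $h_i=y_ih(x_i)$ and $K_i=K(x_i)$. Then $\tilde p_i=p_ie^{-h_i}$, and (2) gives
$$\tfrac12\partial_\tau\|h\|_2^2=\sum_{\tilde D}p_i\big[K_ih_i-h_i(1-e^{-h_i})\big]-\sum_DK_ip_ih_i.$$
The bracket is at most $K_i$ when $h_i\ge0$, and at most $-(e^{-h_i}-e)_+$ when $h_i<0$.

The measure $\xi=\sum_Dp_iy_i\delta_{x_i}-\dot f\,dx$ annihilates $\mathcal P$. The last sum above equals $\int Kh\,d\xi+\int Kh\dot f$. Write $\int Kh\,d\xi$ as the contour integral of $C_\xi Kh/2\pi i$ over one period of the lines $\operatorname{Im}z=\pm R$. By (4) and (13), its modulus is at most $N^{o(1)}\int w\,d|\xi|$. Therefore
$$\tfrac12\partial_\tau\|h\|_2^2+\sum_{\tilde D}(\tilde p_i-ep_i)_+\le N^{o(1)}\Big[\int w\,d|\xi|+\|h\|_2\Big(\int w\dot f^2\Big)^{1/2}\Big].$$

Since $|\dot f|\le1+\dot f^2$, the time integral of the right side is at most $N^{o(1)}\big(\tau X_c+\sqrt{\tau X_c}\sup\|h\|_2\big)$. It follows that
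$$\sup_{[0,\tau]}\|h\|_2^2+\int_0^\tau\sum_{\tilde D}(\tilde p_i-ep_i)_+\le N^{o(1)}\tau X_c.$$
Cauchy–Schwarz also gives $\int wf_\tau^2\le\tau X_c$. These two bounds prove the lemma. ∎

*Proof of Proposition 3.3.*

*Step 1: counting rare blocks.* Scan the samples of $D$ in $B_c$ from left to right, starting with the label that precedes the block. Keep each sample whose label equals that of the last kept sample. Keep each other sample with probability $\nu_c/\rho$.

In the resulting set $\tilde D\subset D$, the nodes and the other samples of $B_c$ are independent Poisson processes with densities $\nu_c$ and $\rho$. So the law $\mathbb Q_c$ of $\tilde D$ has density $e^{Z_c}$ with respect to $\mathbb P$.

Under $\mathbb Q_c$, each of the four conditions holds w.h.p.

- (R1) follows from Chernoff bounds and the bound on close pairs in App. B.
- (R2) follows from Doob's inequality.
- (R3) follows because the expected number of close pairs is $O(T\Lambda^{-2})$.
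- (R4) follows because $Z_c$ has mean $\mu a\Lambda$, by (7), and variance $O(T)$.

Hence $\mathbb P(B_c\text{ is rare})=N^{-\mu a+o(1)}$. Take centers spaced $5\Lambda^2$ apart. Before conditioning on parity, the corresponding events are independent. So w.h.p. $N^{1-\mu a+o(1)}$ of these blocks are rare.

*Step 2: most rare blocks have small $Y_c$.* Fix $0<\epsilon<1/2$. Outside an event of probability $2N^{-1/2}$, $D$ lies in $\mathcal G$ and has at most $\Lambda^2$ samples in $B_c$. Lemma C.1 and Markov's inequality then give
$$\mathbb Q_c(\mathcal G,\ Y_c>N^\epsilon)\le N^{-\epsilon+o(1)}.$$
By (R4), the expected number of rare blocks with $Y_c>N^\epsilon$, on $\mathcal G$, is at most $N^{1-\mu a-\epsilon+o(1)}$. Let $\epsilon$ tend to zero slowly. Then w.h.p. $N^{1-\mu a-o(1)}$ rare blocks have $Y_c\le N^{o(1)}$.

*Step 3: these blocks are fitted.* Take such a block, with $c=0$, and write $U_T(z)=TU(z/T)$. Let $\zeta_j$ be the midpoints between adjacent samples of opposite labels in the block. The function
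$$U_T(z)-\int_{-T}^T\log|z-x|\,\nu(x/T)\,dx$$
is harmonic and symmetric in the simply connected domain $T\Omega$. So it equals $\log|q_0|$ for an analytic function $q_0$ that is positive on $(-T,T)$. Put $q=\pm q_0\prod_j(z-\zeta_j)$, with the sign chosen so that $y_iq(x_i)>0$ throughout the block.

Truncate the logarithmic kernel at distance $\Lambda^{-3}$ and integrate by parts, using (R2). For $|z|\le2T^2$ this gives
$$\log|q(z)|\le U_T(z)+O(T^{2/3}\log\Lambda).$$
By (R3), the matching lower bound holds at the samples of the block.

By (2), the measure $\xi=\sum_i\bar p_iy_i\delta_{x_i}-\tau^{-1}f_\tau\,dx$ annihilates $\mathcal P$. It satisfies $\int w\,d|\xi|\le N^{o(1)}$. For $\pm x_\pm\in(T-1,T)$, remove from the square $[-T^2,T^2]^2$ the two channels
$$\{\operatorname{Re}z\ge x_+,\ |\operatorname{Im}z|\le1\},\qquad\{\operatorname{Re}z\le x_-,\ |\operatorname{Im}z|\le1\}.$$
Integrate $C_\xi q$ around the boundary of what remains. On this contour $U_T-\pi|\operatorname{Im}z|=o(T)$, because $U-\pi|\operatorname{Im}z|$ is continuous and vanishes on the slits and at infinity.

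By (13) and averaging over $x_\pm$, we can choose these two points so that $\oint|C_\xi|e^{\pi|\operatorname{Im}z|}|dz|\le N^{o(1)}$. Cauchy's formula gives $|\int_{x_-}^{x_+}q\,d\xi|\le N^{o(1)}$. Since $|q|\le N^{a+o(1)}$ on the block and $\tau\ge N^{2a}$,
$$\sum_{x_-<x_i<x_+}\bar p_i|q(x_i)|\le N^{o(1)}+\frac1\tau\int_{-T}^T|f_\tau q|\le N^{o(1)}\big(1+N^a\tau^{-1/2}\big)\le N^{o(1)}.$$

Thus $\bar p_i\le\exp(-U_T(x_i)+o(T))$. Because $U>0$ on $(-1,1)$, we can choose $\eta_N\to0$ so that $\bar p_i\le\Lambda^{-5}$ at all inner samples. By (R3) there are $O(\Lambda^3)$ of them. So the fraction of times in $[0,\tau]$ at which one of them has $p_i>0.01$ is $O(\Lambda^{-2})$.

Averaging over the blocks from Step 2 gives a time in $[\tau/2,\tau]$ at which at least half of them have $p_i\le0.01$ at every inner sample. ∎
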